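\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\alg}{SparSync}

\begin{document}

\title{Near-Optimal Estimation from Noisy Difference Measurements under Arbitrary Mobility with Near-Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a mobile network must estimate constant scalars, such as clock offsets or logarithms of clock skews, from noisy differences measured at two-way contacts. We determine, up to logarithmic factors, how much memory they need to do so almost optimally. We propose a randomized algorithm for $n$ nodes with identifiers. For every contact sequence chosen independently of the noise and of the algorithm's coins, every node at every time has mean square error at most $1+\epsilon$ times that of the best linear unbiased estimator based on all the measurements that could have reached it. The noise is zero mean and uncorrelated, with known variances. No connectivity, stationarity or common iteration counter is assumed. A node stores and transmits $O(\epsilon^{-1}n\log n\log^4K)$ bits, where $K$ is a known bound on the number of contacts and on the numerical parameters. Conversely, when $K$ exceeds a constant times $n^3$, any algorithm with this guarantee needs $\Omega(\min\{n/\epsilon,n^2\})$ bits. The algorithm rests on a causal version of Foster's theorem: the normalized effective resistances of the contacts have a near-linear sum, even when each is computed only from what its two endpoints can know.
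\end{abstract}

\begin{IEEEkeywords}
Time synchronization, mobile networks, difference measurements, distributed estimation, effective resistance, spectral sparsification.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{ensors} that share a channel, sleep on a schedule or time-stamp observations need to know how their clocks relate to a reference. The clock of node $u$ is commonly modeled as $\tau_u(t)=\alpha_ut+\beta_u$, with constant skew $\alpha_u$ and offset $\beta_u$. Two nodes in range of each other can measure $\log\alpha_u-\log\alpha_v$ and $\beta_u-\beta_v$ with some error. This leads to two copies of one problem, that of estimating scalar node variables from noisy differences~\cite{disync}.

For a static network the attainable accuracy is well understood. The variance of the best linear unbiased estimator (BLUE) at a node is the effective resistance between that node and the reference, and local iterations compute this estimator~\cite{karp,giridhar,scaling}. In a mobile network, two nodes that have shared a measurement may never meet again, and those iterations no longer compute the BLUE. Jacobi-type updates leave a positive limiting variance~\cite{jat}. The DiSync algorithm of Liao and Barooah~\cite{disync} drives the variance to zero by using decreasing gains. It assumes uniformly joint or Markovian connectivity, and it coordinates the gains through an iteration schedule. Its slow start led the same authors to a variant, DiSync-I, whose best tuning they left open. Later work weakened the connectivity needed for noisy consensus~\cite{chen} and treated asynchronous clocks with random delays~\cite{stankovic}. For the related problem of estimating a common parameter over a stationary network, gossip can match a centralized estimator asymptotically~\cite{kar}.

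These results leave a basic question. Can every node be almost as accurate as the motion of the network permits, at every finite time and for every motion, and at what cost? Feinerman and Korman~\cite{fk} posed a question of this competitive form for anonymous sensors with one-way observations. They answered it for \emph{independent} meeting patterns, in which nodes that meet have disjoint histories, and left dependent patterns open. The difficulty with dependent patterns is that one measurement reaches a node along many routes and must be counted once. Covariance intersection~\cite{ci} guards against double counting by discounting information, at the expense of optimality. Centralized-equivalent schemes such as~\cite{leung} forward the measurements themselves. In our problem the measurements can be aggregated by pairs of nodes, which leaves a table of order $n^2$ numbers to be stored and exchanged.

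In this paper we answer the question for two-way contacts between nodes with identifiers, with arbitrary dependence among their histories. The noise is zero mean and uncorrelated with known variances, and the motion does not react to the noise or to the algorithm. The nodes know a number $K$ that bounds the number of contacts and the numerical parameters. The main result is that, for $K$ at least a constant times $n^3$, the memory per node needed to stay within a factor $1+\epsilon$ of the best linear unbiased use of all reachable data is
\begin{equation}\label{eq:main}
\min\{n/\epsilon,\;n^2\}\ \text{bits, up to a factor }O(\log^5K).
\end{equation}
The upper bound in terms of $n/\epsilon$ is achieved by an asynchronous algorithm that we call \alg\ (Theorem~\ref{thm:main}). The lower bound holds for all algorithms, including nonlinear and randomized ones (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}). In particular, no tuning of an algorithm that keeps a few finite-precision numbers per node can give such a guarantee in a large network.

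\alg\ keeps a sparse random sample of the contacts. Sampling by effective resistance is due to Spielman and Srivastava~\cite{ss}. The sample is small because of Foster's theorem~\cite{foster}, by which the edge resistances of a connected unweighted graph sum to $n-1$. Cohen, Musco and Pachocki~\cite{cmp} showed that the sum grows by only a logarithmic factor if each edge is compared with the earlier edges alone; see~\cite{book} for recent work on this online setting. In a mobile network, however, the endpoints of a contact do not know all the earlier contacts. Applying the online bound at each node separately gives only $O(n^2\log K)$. We prove the bound $O(n\log n\log K)$ for every contact sequence (Theorem~\ref{thm:foster}).

Sampling alone discards most of the data and is statistically inefficient, as is known for sketched least squares~\cite{ihs}. We therefore sample \emph{predictions} of the measurements, and keep exact node-wise sums of the prediction residuals. Both parts can be merged without double counting. Several ingredients of this construction are borrowed. The martingale analysis of online sampling and the use of a separate sample to set the probabilities come from~\cite{cmp}. Refinement with a fresh sample at each step and control variates appear in~\cite{ihs,svrg}. The sums are merged in the manner of version vectors~\cite{parker}.

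\section{Problem formulation}\label{sec:problem}
Each node $u\in\{1,\dots,n\}$, $n\ge2$, has a constant node variable $x_u\in\R$. One node $o$ is the reference, and $x_o=0$. The nodes interact through a finite sequence of \emph{contacts} $k=1,2,\dots$. A node takes part in one contact at a time, and simultaneous contacts of disjoint pairs are ordered arbitrarily. The nodes do not know the index $k$. At contact $k$, two distinct nodes $u_k,v_k$ exchange messages and both obtain
\begin{equation}
\zeta_k=b_k^Tx+\xi_k,\qquad b_k:=a_k(e_{u_k}-e_{v_k}).
\end{equation}
Here $e_u$ is a coordinate vector and $a_k$ is a positive integer known to the two nodes. The noise is normalized to unit variance, so the contact measures $x_{u_k}-x_{v_k}$ with standard deviation $1/a_k$. A switching measurement graph as in~\cite{disync} is represented by listing its edges one time step after another.

\begin{assumption}\label{as:noise}
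The sequence $(u_k,v_k,a_k)$ is arbitrary but fixed in advance. The $\xi_k$ are uncorrelated, have mean zero and variance one, and are independent of the coins used by the nodes.
\end{assumption}

\begin{assumption}\label{as:K}
The nodes know their identifiers, $n$, $o$, a tolerance $\epsilon\in(0,1]$, and an integer $K\ge\max\{16,n,1/\epsilon\}$. The number of contacts, all $a_k$ and all $|x_u|$ are at most $K$.
\end{assumption}

Random motion that is independent of the noise and the coins is covered by conditioning on it. The memory will depend on $K$ only through $\log K$, so a crude bound suffices.

The \emph{causal past}~\cite{lamport} of node $u$ after contact $k$ is the set $P_u(k)$ of contacts about which it can have heard. Formally, $P_u(0)=\emptyset$ and
\begin{equation}
Q_k:=P_{u_k}(k-1)\cup P_{v_k}(k-1),\qquad P_{u_k}(k)=P_{v_k}(k)=Q_k\cup\{k\},
\end{equation}
while the other pasts do not change. A set $A$ of contacts is \emph{closed} if $i\in A$ implies $Q_i\subseteq A$. By induction, all the sets $P_u(k)$ and $Q_k$ are closed.

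For a set $A$ of contacts, let $L(A):=\sum_{i\in A}b_ib_i^T$. This is the Laplacian of the electrical network in which contact $i$ has conductance $a_i^2$. The effective resistance is
\[
R_A(u,v):=(e_u-e_v)^TL(A)^+(e_u-e_v)
\]
if $u$ and $v$ are connected in $A$, and $\infty$ otherwise. The superscript $+$ denotes the pseudoinverse. Resistance satisfies the triangle inequality and does not increase when contacts are added~\cite{klein}. For distinct connected nodes,
\begin{equation}\label{eq:range}
1/W\le R_A(u,v)\le n-1,\qquad W:=\textstyle\sum_ka_k^2\le K^3.
\end{equation}

Our benchmark is $R_u(k):=R_{P_u(k)}(u,o)$. It is the variance of the BLUE of $x_u$ from the measurements in $P_u(k)$~\cite{karp,scaling}. For Gaussian noise it is also the Cram\'er--Rao bound. No unbiased algorithm then does better, even with unlimited memory and messages.

An algorithm has \emph{memory $B$} if the state that a node keeps between contacts takes at most $2^B$ values. At a contact, the two new states are computed from the two old states, the identifiers, $a_k$, $\zeta_k$ and coins. Thus a node never needs to transmit more than its state and the data of the current contact. The estimate $\hat x_u(k)$ is computed from the state of $u$. Local computation and its temporary workspace are not charged. The algorithm is \emph{$\rho$-competitive} if, whenever Assumptions~\ref{as:noise} and~\ref{as:K} hold,
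\begin{equation}
E\big[(\hat x_u(k)-x_u)^2\big]\le\rho\,R_u(k)\quad\text{for all $u$ and $k$}.
\end{equation}
The expectation is over the noise and the coins. The problem is to find the least memory of a $(1+\epsilon)$-competitive algorithm.

\section{The \alg\ algorithm}\label{sec:alg}
The algorithm uses the parameters
\begin{equation}
\delta:=\frac{\sqrt\epsilon}{28},\qquad \gamma:=\Big\lceil\frac{200\ln K}{\delta^2}\Big\rceil,\qquad T:=\lceil\log_4K\rceil,\qquad \eta:=K^{-2}.
\end{equation}
Let $\rnd(y)$ be the random rounding of $y$ to one of the two nearest multiples of $\eta$, with mean $y$. Each rounding uses a fresh coin.

When contact $i$ takes place, its endpoints fix four things once and for all: a rounded measurement $\bar\zeta_i$, a prediction $g_i$ of that measurement, a probability $p_i$, and multipliers $s_{i,0},\dots,s_{i,T}\in\{0,1/p_i\}$. The contacts with $s_{i,j}\ne0$ form \emph{sample $j$}.

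\subsection{Summaries and their merging}
Each node holds the \emph{summary} of its causal past. The summary of a closed set $A$ has two parts.
\begin{itemize}
\item The \emph{ledger} lists, for each node $w$, the number of contacts of $w$ in $A$ and the $w$-th coordinate of
\[
q(A):=\sum_{i\in A}b_i(\bar\zeta_i-g_i).
\]
\item There is a \emph{record} for each $i\in A$ that belongs to at least one sample. It contains $u_i,v_i,a_i,p_i,g_i$, the serial number of $i$ among the contacts of $u_i$, and $T+1$ bits indicating the samples that contain $i$.
\end{itemize}

The summaries of two closed sets determine the summary of their union exactly. Indeed, the contacts of $w$ in a closed set form an initial segment of all the contacts of $w$, and the ledger entry of $w$ depends only on that segment. So for each $w$ we keep the entry with the larger count. For the records we take the union, recognizing duplicates by $u_i$ and the serial number.

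\subsection{Estimation from a summary}
From the summary of $A$, a node can form, for $0\le j\le T$,
\begin{equation}
L_j(A):=\sum_{i\in A}s_{i,j}b_ib_i^T,\qquad y_j(A):=q(A)+\sum_{i\in A}s_{i,j}b_ig_i .
\end{equation}
Suppressing $A$, it then computes
\begin{equation}\label{eq:solve}
z_0=L_0^+y_0,\qquad z_j=z_{j-1}+L_0^+(y_j-L_jz_{j-1})\quad(1\le j\le T),
\end{equation}
and sets $z(A):=z_T$. Initially all ledger entries are zero and there are no records. Algorithm~\ref{alg} describes a contact.

\begin{algorithm}
\caption{\alg\ at contact $k$}\label{alg}
\begin{algorithmic}[1]
\STATE Nodes $u_k$ and $v_k$ exchange summaries and merge them into the summary of $Q_k$. One of them carries out steps 2--4 and reports the outcome to the other.
\STATE Set $\tilde r_k=b_k^TL_0(Q_k)^+b_k$ if $b_k\in\range L_0(Q_k)$, and $\tilde r_k=\infty$ otherwise. Let $p_k$ be the least number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,2\gamma\tilde r_k\}$.
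\STATE Set $\bar\zeta_k=\rnd(\zeta_k)$. Set $g_k=\bar\zeta_k$ if $p_k=1$, and $g_k=\rnd(b_k^Tz(Q_k))$ otherwise.
\STATE Draw independent $U_{k,0},\dots,U_{k,T}$, uniform on $[0,1]$. Set $s_{k,j}=\mathbf 1\{U_{k,j}\le p_k\}/p_k$.
\STATE Both nodes add $b_k(\bar\zeta_k-g_k)$ to $q$ and increment the counts of $u_k$ and $v_k$. They add a record for $k$ if some $s_{k,j}\ne0$.
\STATE The estimate of $w\in\{u_k,v_k\}$ is now $(e_w-e_o)^Tz(Q_k\cup\{k\})$, truncated to $[-K,K]$.
\end{algorithmic}
\end{algorithm}

To make the memory bound hold with certainty, we add an overflow rule. Let
\[
\mu:=80\gamma(T+1)\,n\ln n\,\ln(8nK^3).
\]
The two nodes enter a failure state if they have more than $2\mu$ records, if $p_k<K^{-3}$, or if $|\bar\zeta_k|$ or $|g_k|$ exceeds $K^{10}$. A failed node outputs $0$ and passes the failure to the nodes it meets.

\begin{remark}
The role of the predictions is visible in the identity
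\begin{equation}\label{eq:cv}
y_j(A)=\sum_{i\in A}b_i\bar\zeta_i+\sum_{i\in A}(s_{i,j}-1)b_ig_i .
\end{equation}
The first sum is the right side of the normal equations of the BLUE, and it contains every measurement once. Noise enters the second sum only through the errors of the predictions. A contact is sampled with small probability only when its prediction is accurate, and these two effects cancel.
\end{remark}

\section{Analysis of the \alg\ algorithm}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:K}, \alg\ has memory $O(\epsilon^{-1}n\log n\log^4K)$ and satisfies
\[
E\big[(\hat x_u(k)-x_u)^2\big]\le(1+\epsilon)R_u(k)\quad\text{for all $u$ and $k$}.
\]
\end{theorem}

The guarantee has no transient term: it holds from the first moment at which a node can estimate its variable at all. We first prove the deterministic inequality that controls the memory. We then establish the accuracy of the estimates and prove the theorem.

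\subsection{A causal Foster theorem}
Define the \emph{causal resistance} of contact $k$ by
\[
r_k:=a_k^2R_{Q_k}(u_k,v_k)\in[1/W,\infty].
\]
It is the variance of the best linear unbiased prediction of $b_k^Tx$ that the two endpoints could make together just before measuring.

\begin{theorem}\label{thm:foster}
For every nonempty contact sequence on $n$ nodes, with $W=\sum_ka_k^2$,
\[
\sum_k\frac{r_k}{1+r_k}\le5n\ln n\,\ln(8nW).
\]
A term with $r_k=\infty$ is counted as $1$.
\end{theorem}

The bound is sharp up to a factor $O(\log n)$. If $\lfloor n/2\rfloor$ disjoint pairs each meet $N\ge n$ times with $a_k=1$, the sum is at least $\lfloor n/2\rfloor\ln N$. The proof tracks the number of nodes that each node sees within a given resistance in its own past.

\begin{proof}
We begin with the contacts for which $r_k=\infty$. Let $N_u(k)$ be the size of the component of $u$ in $P_u(k)$. These sizes are nondecreasing in $k$. If $r_k=\infty$, the components of $u_k$ and $v_k$ in $Q_k$ are disjoint. Both new sizes are then at least the sum of the two old sizes, so $\prod_uN_u$ grows by a factor of at least $4$. The product lies in $[1,n^n]$. Hence there are at most $\frac n2\log_2n\le n\ln n$ such contacts.

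For the other contacts, fix $\lambda>0$ and put
\[
\Phi_k(\lambda):=\sum_u\ln\sum_w\exp\big(-\lambda R_{P_u(k)}(u,w)\big).
\]
Then $\Phi_0=0$, $\Phi_k\le n\ln n$, and $\Phi_k$ is nondecreasing in $k$. We claim that if $d_k:=R_{Q_k}(u_k,v_k)$ is finite, then
\begin{equation}\label{eq:increment}
\Phi_k(\lambda)-\Phi_{k-1}(\lambda)\ge\frac12\lambda d_ke^{-\lambda d_k}\frac{r_k}{1+r_k}.
\end{equation}

Write $u,v,d$ for $u_k,v_k,d_k$. Let $R$ and $R'$ be the resistances in $Q_k$ and $Q_k\cup\{k\}$, and let $w$ range over the common component of $u$ and $v$ in $Q_k$. Set
\[
\kappa:=\frac{a_k^2}{1+r_k},\qquad \varphi_w:=(e_u-e_w)^TL(Q_k)^+(e_u-e_v).
\]
The Sherman--Morrison formula on $\range L(Q_k)$ gives
\[
R'(u,w)=R(u,w)-\kappa\varphi_w^2,\qquad R'(v,w)=R(v,w)-\kappa(\varphi_w-d)^2 .
\]
Let $Z_u:=\sum_we^{-\lambda R(u,w)}$ and $\pi_u(w):=e^{-\lambda R(u,w)}/Z_u$. Define $Z_v$ and $\pi_v$ likewise, and define $Z_u',Z_v'$ using $R'$. By symmetry we may suppose that $Z_u\le Z_v$. The triangle inequality then gives $\pi_u(w)\ge e^{-\lambda d}\pi_v(w)$. Since $Q_k$ contains both old pasts, monotonicity and Jensen's inequality yield
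\begin{align*}
\Phi_k-\Phi_{k-1}&\ge\ln\frac{Z_u'}{Z_u}+\ln\frac{Z_v'}{Z_v}
\ge\lambda\kappa\sum_w\big[\pi_u(w)\varphi_w^2+\pi_v(w)(\varphi_w-d)^2\big]\\
&\ge\lambda\kappa e^{-\lambda d}\sum_w\pi_v(w)\big[\varphi_w^2+(\varphi_w-d)^2\big]
\ge\tfrac12\lambda\kappa d^2e^{-\lambda d}.
\end{align*}
This is \eqref{eq:increment}, because $\kappa d=r_k/(1+r_k)$.

Sum \eqref{eq:increment} over $k$, divide by $\lambda$, and integrate over $1/(4n)\le\lambda\le2W$. By \eqref{eq:range},
\[
\int_{1/(4n)}^{2W}d_ke^{-\lambda d_k}\,d\lambda\ge e^{-1/4}-e^{-2}>\frac12 .
\]
The contacts with finite $r_k$ therefore contribute at most $4n\ln n\,\ln(8nW)$. Adding the two contributions proves the theorem.
\end{proof}

\subsection{Accuracy of the estimates}
The proof of Theorem~\ref{thm:main} needs three lemmas. The first is quoted from the literature. The other two concern the algorithm without the overflow rule. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

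\begin{lemma}[{\cite[Corollary 1.3]{tropp}}]\label{lem:freedman}
Let $X_i$ be a finite martingale difference sequence of $d_1\times d_2$ matrices, and let $E_{i-1}$ denote conditional expectation given the past. Suppose that, almost surely, $\|X_i\|\le C$ and both $\|\sum_iE_{i-1}X_iX_i^T\|$ and $\|\sum_iE_{i-1}X_i^TX_i\|$ are at most $V$. Then, for $t>0$,
\[
\Pr\Big\{\Big\|\sum_iX_i\Big\|\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{V+Ct/3}\Big).
\]
\end{lemma}

We will use the following facts. The probability $p_i$ is a function of the variables $U_{i',0}$ with $i'<i$ only. Given $p_i$, the variable $s_{i,j}-1$ has mean zero, and both its absolute value and its variance are at most $1/p_i$. It vanishes if $p_i=1$. If $A$ is closed and $i\in A$, then $Q_i\subseteq A$, and so
\begin{equation}\label{eq:lev}
b_i^TL(A)^+b_i\le r_i .
\end{equation}
Finally, $T+1\le K$ and $e^{-\gamma\delta^2/10}\le K^{-20}$.

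\begin{lemma}\label{lem:spectral}
With probability at least $1-4K^{-17}$, the following hold for all $k$, all $0\le j\le T$ and both $A\in\{Q_k,Q_k\cup\{k\}\}$:
\begin{gather}
(1-\delta)L(A)\preceq L_j(A)\preceq(1+\delta)L(A),\label{eq:spectral}\\
\min\{1,\gamma r_k\}\le p_k\le\min\{1,8\gamma r_k\}.\label{eq:p}
\end{gather}
\end{lemma}

\begin{proof}
Call contact $i$ \emph{safe} if $p_i\ge\min\{1,\gamma r_i\}$. This is decided before its coins are drawn. Fix $A$ and $j$, put $\hat b_i:=(L(A)^+)^{1/2}b_i$, and consider the martingale differences
\[
X_i:=\mathbf 1\{i\text{ is safe}\}(s_{i,j}-1)\hat b_i\hat b_i^T,\qquad i\in A .
\]
A nonzero term has $p_i\ge\gamma r_i$. By \eqref{eq:lev}, $\|X_i\|\le1/\gamma$ and
\[
\sum_iE_{i-1}X_i^2\preceq\gamma^{-1}\sum_{i\in A}\hat b_i\hat b_i^T\preceq\gamma^{-1}I.
\]
Lemma~\ref{lem:freedman} gives $\|\sum_iX_i\|\le\delta$ except with probability $2nK^{-20}$. There are at most $2K^2$ pairs $(A,j)$, so all these bounds hold except with probability $4K^{-17}$.

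On this event, \eqref{eq:spectral} holds for each of the sets $A$ whose members are all safe. Suppose that all contacts before $k$ are safe. Then \eqref{eq:spectral} holds for $Q_k$. Hence $L_0(Q_k)$ and $L(Q_k)$ have the same range, and $r_k/2\le\tilde r_k\le2r_k$. Step 2 now gives \eqref{eq:p}, so $k$ is safe. Induction on $k$ completes the proof.
\end{proof}

Next we describe how the estimates depend on the data. If $p_k<1$, define $\nu_k$ by $g_k=b_k^Tz(Q_k)+\eta\nu_k$; otherwise put $\nu_k=0$. Once the array $U=(U_{k,j})$ is fixed, the algorithm expresses every $g_k$ and every $c^Tz(A)$ as a linear form in the variables $(\bar\zeta_i,\nu_i)$. We write $[\,\cdot\,]\in\R^{2K}$ for the coefficient vector of such a form. The vector $[g_k]$ depends only on the $U_{i,j}$ with $i<k$. For closed $A$, the form $c^Tz(A)$ involves only variables with $i\in A$.

A \emph{query} is a pair $(A,c)$ with $c\in\range L(A)$ that is either $(Q_k,b_k)$ or $(Q_k\cup\{k\},e_w-e_o)$ with $w\in\{u_k,v_k\}$. The queries are determined by the contact sequence, and there are at most $3K$ of them.

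\begin{lemma}\label{lem:coeff}
With probability at least $1-13K^{-17}$ over $U$, the conclusions of Lemma~\ref{lem:spectral} hold and every query $(A,c)$ has the following properties.
\begin{enumerate}
\item[(a)] For every $x\in\R^n$, the form $c^Tz(A)$ takes the value $c^Tx$ at $\bar\zeta_i=b_i^Tx$, $\nu_i=0$.
\item[(b)] $\|[c^Tz(A)]\|^2\le(1+\epsilon/4)\,c^TL(A)^+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a query $(A,c)$, write $L=L(A)$, $\phi=L^+c$, $R=c^TL^+c$ and $\|\psi\|_L^2=\psi^TL\psi=\sum_{i\in A}(b_i^T\psi)^2$. Thus $\|\phi\|_L=\sqrt R$.

\emph{Step 1: property (a).} Assume \eqref{eq:spectral}, and substitute $\bar\zeta_i=b_i^Tx$ and $\nu_i=0$. Suppose that $g_i=b_i^Tx$ for all $i\in A$. Then $q(A)=0$ and $y_j=L_jx$. All the $L_j$ have the same range as $L$, so every iterate in \eqref{eq:solve} is the orthogonal projection of $x$ onto that range. Hence $c^Tz(A)=c^Tx$. If $p_k<1$, then $(Q_k,b_k)$ is a query and this gives $g_k=b_k^Tx$. If $p_k=1$, the same equality holds by definition. Induction on $k$ proves (a).

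\emph{Step 2: a decomposition.} For arbitrary $U$, define backwards
\[
c_T=c,\qquad\psi_j=L_0^+c_j,\qquad c_{j-1}=c_j-L_j\psi_j .
\]
By \eqref{eq:solve}, $c_j^Tz_j=c_{j-1}^Tz_{j-1}+\psi_j^Ty_j$ and $c_0^Tz_0=\psi_0^Ty_0$. Therefore $c^Tz(A)=\sum_j\psi_j^Ty_j$. With $\psi:=\sum_j\psi_j$, the identity \eqref{eq:cv} gives
\begin{equation}\label{eq:decomp}
[c^Tz(A)]=\sum_{i\in A}(b_i^T\psi)[\bar\zeta_i]+\sum_{j=0}^TM_j,\qquad
M_j:=\sum_{i\in A}(s_{i,j}-1)(b_i^T\psi_j)[g_i].
\end{equation}
Note that $\psi_j$ depends only on $L_0,L_{j+1},\dots,L_T$.

\emph{Step 3: concentration.} Call contact $i$ \emph{regular} if $\gamma r_i\le p_i<1$ and $\|[g_i]\|^2\le4r_i$. Let $M_j'$ be the part of $M_j$ contributed by regular contacts. By \eqref{eq:lev} and the Cauchy--Schwarz inequality, $|b_i^T\psi_j|\le\sqrt{r_i}\,\|\psi_j\|_L$. So each term of $M_j'$ has norm at most
\begin{equation}\label{eq:term}
\frac1{\gamma r_i}\cdot\sqrt{r_i}\,\|\psi_j\|_L\cdot2\sqrt{r_i}=\frac2\gamma\|\psi_j\|_L .
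\end{equation}

Fix $j\ge1$ and condition on all the variables $U_{i,j'}$ with $j'\ne j$. This fixes $\psi_j$ and all the $p_i$, while $U_{1,j},U_{2,j},\dots$ remain independent and uniform. Reveal these in order. The vector $[g_i]$ and the regularity of $i$ are known before $U_{i,j}$ is revealed, so the terms of $M_j'$ are martingale differences. The sum of their conditional mean square norms is at most
\[
\sum_{i\in A\text{ regular}}\frac1{\gamma r_i}(b_i^T\psi_j)^2\,4r_i\le\frac4\gamma\|\psi_j\|_L^2 .
\]
This bounds both variance terms in Lemma~\ref{lem:freedman}, which we apply with $d_1=2K$ and $d_2=1$. It follows that
\begin{equation}\label{eq:M}
\|M_j'\|\le\delta\|\psi_j\|_L
\end{equation}
except with probability $(2K+1)e^{-\gamma\delta^2/10}\le3K^{-19}$. (If $\|\psi_j\|_L=0$, then $M_j'=0$.) A union bound gives \eqref{eq:M} for all queries and all $1\le j\le T$, except with probability $9K^{-17}$. From now on we assume this event and that of Lemma~\ref{lem:spectral}.

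\emph{Step 4: property (b) for one query.} Suppose that every $i\in A$ with $p_i<1$ is regular, so that $M_j=M_j'$ for all $j$. We have
\[
\psi_T-\phi=L_0^+(L-L_0)\phi,\qquad\psi_{j-1}=L_0^+(L_0-L_j)\psi_j .
\]
By \eqref{eq:spectral}, $\|\psi_T-\phi\|_L\le2\delta\sqrt R$ and $\|\psi_{j-1}\|_L\le3\delta\|\psi_j\|_L$. In particular $\|\psi_T\|_L\le2\sqrt R$. Since $3\delta\le1/4$,
\[
\|\psi-\phi\|_L\le10\delta\sqrt R,\qquad\sum_j\|\psi_j\|_L\le3\sqrt R,\qquad\|\psi_0\|_L\le2\sqrt R/K .
\]
By \eqref{eq:M}, $\sum_{j\ge1}\|M_j\|\le3\delta\sqrt R$. The sum $M_0$ has at most $K$ terms, so \eqref{eq:term} gives $\|M_0\|\le4\sqrt R/\gamma\le\delta\sqrt R$.

Let $f:=[c^Tz(A)]$, and let $f^*:=\sum_{i\in A}(b_i^T\phi)[\bar\zeta_i]$ be the coefficient vector of the BLUE. Then $\|f^*\|^2=R$, and \eqref{eq:decomp} gives $\|f-f^*\|\le14\delta\sqrt R$. Property (a) with $x=\phi$ says that $f^Tf^*=c^T\phi=R$. Thus $f-f^*$ is orthogonal to $f^*$, and
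\[
\|f\|^2=R+\|f-f^*\|^2\le(1+196\delta^2)R=(1+\epsilon/4)R .
\]

\emph{Step 5: induction.} Suppose that every $i<k$ with $p_i<1$ is regular, and that $p_k<1$. By \eqref{eq:p}, $\gamma r_k\le p_k$. Step 4 applies to $(Q_k,b_k)$ and gives
\[
\|[g_k]\|^2\le(1+\epsilon/4)r_k+\eta^2\le4r_k,
\]
because $r_k\ge K^{-3}$. So $k$ is regular. Hence Step 4 applies to every query.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A node that has not failed holds at most $2\mu=O(\epsilon^{-1}n\log n\log^3K)$ records of $O(\log K)$ bits each. Its ledger consists of $n$ counts of size at most $K$ and $n$ multiples of $\eta$ of magnitude at most $2K^{12}$. This proves the memory bound.

Consider first the algorithm without the overflow rule, and fix $U$ in the event of Lemma~\ref{lem:coeff}. Given $U$ and all the $\xi_i$, the successive rounding errors are martingale differences. Hence, given $U$, the variables $\bar\zeta_i-b_i^Tx$ and $\nu_i$ are uncorrelated, with mean zero and variance at most $1+\eta^2$. By Lemma~\ref{lem:coeff}(a), the error in the answer to a query is the combination of these variables with coefficients $[c^Tz(A)]$. Let $u\ne o$ and $R_u(k)<\infty$; the other cases are trivial. Truncation cannot increase the error, so part (b) gives
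\begin{equation}\label{eq:cond}
E\big[(\hat x_u(k)-x_u)^2\mid U\big]\le(1+\eta^2)(1+\epsilon/4)R_u(k)\le(1+\epsilon/2)R_u(k).
\end{equation}

We now bound the probability of overflow on the same event. By \eqref{eq:p}, every $p_i$ is at least $K^{-3}$, and the number of records created in the whole network is at most
\[
\sum_{i,j}\mathbf 1\big\{U_{i,j}\le\min\{1,8\gamma r_i\}\big\}.
\]
Unconditionally, this is a sum of independent indicators. Since $\min\{1,8\gamma r\}\le16\gamma r/(1+r)$, Theorem~\ref{thm:foster} shows that its mean is at most $\mu$. By the Chernoff bound it exceeds $2\mu$ with probability at most $e^{-\mu/3}\le K^{-17}$.

Next, $|b_i^Tx|\le2K^2$, and $r_i<1$ whenever $p_i<1$. So for $U$ as above, $\bar\zeta_i$ and $g_i$ have second moments at most $4K^4+8\le K^5$. By Markov's inequality, the probability that any of them exceeds $K^{10}$ in magnitude is at most $2K^{-14}$.

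The probability that the event of Lemma~\ref{lem:coeff} fails or that an overflow occurs is thus at most $14K^{-17}+2K^{-14}\le K^{-13}$. In that case the error is still at most $2K$. Its contribution to the mean square error is at most $4K^{-11}$, which is less than $\epsilon R_u(k)/2$ because $\epsilon R_u(k)\ge K^{-4}$. Together with \eqref{eq:cond}, this proves the theorem.
\end{proof}

Under joint connectivity of the kind assumed in~\cite{disync}, the theorem gives an explicit finite-time bound. The time averages of the Laplacians need not converge.

\begin{corollary}
Let Assumptions~\ref{as:noise} and~\ref{as:K} hold. Suppose that the first $k$ contacts can be divided into $\ell\ge n$ consecutive windows, each of which connects all the nodes. Let $A$ consist of the first $\ell-n+1$ windows. Then \alg\ satisfies
\[
E\big[(\hat x_u(k)-x_u)^2\big]\le(1+\epsilon)R_A(u,o)\le(1+\epsilon)\frac{n-1}{\ell-n+1}.
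\]
\end{corollary}

\begin{proof}
The set of nodes whose past contains a given contact grows in every later window until it contains all the nodes. Hence $A\subseteq P_u(k)$. Each window contains a path from $u$ to $o$, which gives an unbiased estimate of $x_u$ with variance at most $n-1$. These estimates are uncorrelated, and the BLUE is at least as good as their average.
\end{proof}

\begin{remark}\label{rem:table}
For very small $\epsilon$ a simpler algorithm uses less memory. For each pair of nodes, oriented consistently, keep the number of its contacts and the sums $\sum a_i^2$ and $\sum a_i\bar\zeta_i$. Merge two tables by keeping the entry with the larger count. The table determines the BLUE from the rounded measurements. With the same truncation and the same limit on $|\bar\zeta_i|$, the preceding proof shows that this algorithm is $(1+\epsilon)$-competitive. Its memory is $O(n^2\log K)$.
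\end{remark}

\section{Lower bounds on memory}\label{sec:lower}
Both bounds in this section use only independent standard Gaussian noise and $a_k=1$. They remain valid if the nodes share their coins and know the index $k$. In the constructions, one node acts as a \emph{courier} and has node variable $0$. Some nodes $i$ have a \emph{twin} $i'$ with $x_{i'}=x_i$, so that a contact between them measures pure noise. Unused nodes have variable $0$. We use standard information inequalities~\cite{cover}, with logarithms to base $2$.

\subsection{Linear memory is necessary}
\begin{theorem}\label{thm:lb1}
Let $n\ge4$ and $m=\lfloor(n-2)/2\rfloor$. Every $\rho$-competitive algorithm has memory
\[
B\ge\frac m2\log_2\frac{\lfloor K/n\rfloor}{56\rho}.
\]
\end{theorem}

For instance, an algorithm that keeps a bounded number of $O(\log K)$-bit words per node has $\rho=\Omega(K^{1-O(1/n)}/n)$. This applies to such implementations of DiSync and DiSync-I, whatever their gains and switching times.

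\begin{proof}
Use $m$ nodes $i$, their twins, the courier and $o$. Let the $x_i$ be independent and uniform on $[0,1]$, and put $N=\lfloor K/n\rfloor$. First each $i$ meets its twin $N$ times. Then the courier meets $o$ and each $i$, $N$ times each; let $S$ be its state afterwards. Finally, in \emph{run $i$}, the courier meets $i'$ once and measures $\zeta=x_i+\xi$. There are $(2m+1)N+1\le K$ contacts. At the end, the past of $i'$ contains a route to $o$ of resistance $3/N$. So the estimate of $i'$ has mean square error at most $3\rho/N$.

Let $Y$ consist of all the coins and the noises of the contacts between twins. It is independent of $x$, and the final estimate is a function of $(S,\zeta,Y)$. The variable $x_i$ has differential entropy $0$, and the Gaussian maximizes entropy for a given second moment. Therefore
\[
I(x_i;S,\zeta\mid Y)\ge\frac12\log_2\frac N{6\pi e\rho},\qquad
I(x_i;\zeta\mid S,Y)\le h(\zeta)-h(\xi)\le\frac12\log_2\frac{13}{12},
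\]
where $h$ is differential entropy. Subtracting gives $I(x_i;S\mid Y)\ge\frac12\log_2(N/(56\rho))$. The state $S$ is the same in all runs and the $x_i$ are independent given $Y$. Hence $B\ge I(x;S\mid Y)\ge\sum_iI(x_i;S\mid Y)$.
\end{proof}

\subsection{The factor $1/\epsilon$ is necessary}
\begin{theorem}\label{thm:lb2}
Let $n\ge8$, $\epsilon\le1/64$ and $K\ge2\cdot10^4n^3$. Every $(1+\epsilon)$-competitive algorithm has memory
\[
B\ge\frac{(n-2)D}{64},\qquad D:=\Big\lfloor\min\Big\{\frac1{64\epsilon},\frac{n-2}6\Big\}\Big\rfloor .
\]
\end{theorem}

The idea is that a nearly optimal estimate of a node must respond correctly when the variables of its former neighbors become known. The state of the courier must therefore reveal who those neighbors were.

\begin{proof}
\emph{Construction.} A \emph{block} has $D$ left nodes, $2D$ right nodes grouped into $D$ pairs, and a twin for each of these $3D$ nodes. Use $\lfloor(n-2)/(6D)\rfloor$ blocks, the courier and $o$. The number $m$ of left nodes satisfies $(n-2)/12\le m\le n/6$. Each left node $i$ selects one member of each pair in its block, uniformly and independently. Let $\mathcal N_i$ be the selected set, and let $G$ be the string of all $mD$ selection bits. The variables of the left and right nodes are independent standard Gaussians, independent of $G$. Write $x_{\rm right}$ for those of the right nodes.

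Put $N=640$ and $H=DN$. The contacts occur in four stages.
\begin{enumerate}
\item Every left or right node meets its twin $H^2$ times. Afterwards, the twin of every right node meets $o$ $H^2$ times.
\item Every left node $i$ meets each $j\in\mathcal N_i$ $N$ times, measuring $x_i-x_j$.
\item The courier meets every left node $i$ once, measuring $x_i$. Let $S$ be its state afterwards.
\item The courier meets $o$ once. In \emph{run $i$} it then meets $i'$ once, measuring $x_{i'}=x_i$.
\end{enumerate}
The number of contacts is at most $6mH^2\le nH^2\le K$. Let $F_i$ be the final estimate of $i'$ in run $i$, truncated to $[-K,K]$.

\emph{The estimate is close to a posterior mean.} In the final past of $i'$, the link from $i'$ to $i$ has resistance $H^{-2}$. There are also $D$ edge-disjoint routes $i,j,j',o$, each of resistance $1/N+2H^{-2}$. So the benchmark is at most $1/H+3/H^2$. Competitiveness applies when $\|x\|_\infty\le K$. The complementary event contributes at most $4E\|x\|_\infty^4/K^2\le12n/K^2\le H^{-2}$ to the mean square error. Hence
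\begin{equation}\label{eq:upper}
E(F_i-x_i)^2\le\frac{1+\epsilon}H+\frac7{H^2}.
\end{equation}

Condition on $G$, the coins, $x_{\rm right}$ and all the measurements of run $i$. This determines $F_i$. Exactly $H+2$ measurements depend on $x_i$; let $\Sigma_i$ be their sum. The conditional law of $x_i$ is Gaussian with variance $1/(H+3)$ and mean
\[
\theta_i=\frac{\Sigma_i}{H+3}+\kappa\sum_{j\in\mathcal N_i}x_j,\qquad\kappa:=\frac N{H+3}.
\]
Thus $E(F_i-x_i)^2=1/(H+3)+E(F_i-\theta_i)^2$. Since $1/(H+3)\ge1/H-3/H^2$, the bound \eqref{eq:upper} gives
\begin{equation}\label{eq:excess}
E(F_i-\theta_i)^2\le\frac\epsilon H+\frac{10}{H^2}.
\end{equation}

\emph{Side information independent of $G$.} For each right node $j$, generate $N$ noises for each of the $D$ left nodes in its block, whether or not that node selects $j$. Let $\bar\xi_j$ be the average of these $H$ noises, and put $t_j:=x_j-\bar\xi_j$. The deviations $\xi-\bar\xi_j$ of these noises are independent of $\bar\xi_j$. A measurement of stage 2 equals $x_i-t_j+(\xi-\bar\xi_j)$.

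Let $Y$ consist of the coins, the variables of the left nodes, all the $t_j$, all the deviations, and the noises of stages 1, 3 and 4. Then $Y$ is independent of $G$, and the following hold.
\begin{itemize}
\item Given $(Y,G)$, the right variables $x_j$ are independent Gaussians with means $\bar x_j:=Ht_j/(H+1)$ and variance $\sigma^2:=1/(H+1)$. This law does not depend on $G$.
\item $S$ and $\Sigma_i$ are functions of $(Y,G)$. Indeed, no contact of $o$ lies in the past of the courier at the end of stage 3.
\item $F_i$ is a function of $(S,Y,x_{\rm right})$. Indeed, $o$ and $i'$ have no contacts in stages 2 and 3.
\end{itemize}
It follows that
\[
\omega_{ij}:=\sigma^{-2}E\big[F_i\,(x_j-\bar x_j)\mid Y,G\big]
\]
is a function of $(S,Y)$ alone.

\emph{Decoding.} Given $(Y,G)$, the variables $(x_j-\bar x_j)/\sigma$ are orthonormal. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
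E\big[(F_i-\theta_i)^2\mid Y,G\big]\ge\sigma^2\sum_j\big(\omega_{ij}-\kappa\mathbf 1\{j\in\mathcal N_i\}\big)^2 .
\end{equation}
For the first member $j$ of each pair in the block of $i$, guess that $j\in\mathcal N_i$ if and only if $\omega_{ij}>\kappa/2$. Each wrong guess contributes at least $\sigma^2\kappa^2/4$ to the right side of \eqref{eq:bessel}. Also
\[
\sigma^2\kappa^2=\frac{N^2}{(H+1)(H+3)^2}\ge\frac1{2HD^2}.
\]
By \eqref{eq:excess}, the expected number of wrong guesses among the $D$ bits of node $i$ is at most
\[
8HD^2\Big(\frac\epsilon H+\frac{10}{H^2}\Big)=D\Big(8D\epsilon+\frac{80}N\Big)\le\frac D4 .
\]
So $(S,Y)$ predicts the bits of $G$ with average error probability at most $1/4$. Fano's inequality and the concavity of the binary entropy $h_2$ yield
\[
B\ge I(G;S\mid Y)\ge mD\big(1-h_2(1/4)\big)\ge\frac{(n-2)D}{64}.\qedhere
\]
\end{proof}

\begin{corollary}
Let $n\ge8$, $K\ge2\cdot10^4n^3$ and $1/K\le\epsilon\le1$. The least memory $B^*$ of a $(1+\epsilon)$-competitive algorithm satisfies
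\[
C_1\min\{n/\epsilon,n^2\}\le B^*\le C_2\min\{n/\epsilon,n^2\}\log^5K
\]
with absolute constants $C_1,C_2>0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and Remark~\ref{rem:table} give the upper bound. The lower bound follows from Theorem~\ref{thm:lb2} if $\epsilon\le1/64$, and from Theorem~\ref{thm:lb1} with $\rho=2$ otherwise.
\end{proof}

This is the precise form of \eqref{eq:main}.

\section{Conclusion}
For constant scalar node variables and two-way contacts, arbitrary motion does not prevent nearly optimal estimation with near-linear memory. Every node can stay within a factor $1+\epsilon$ of the BLUE of its causal past at all times. When $K$ is at least a constant times $n^3$, the memory required is $\min\{n/\epsilon,n^2\}$ bits up to powers of $\log K$. Two copies of \alg\ give this guarantee for log-skews and for offsets, each relative to its own measurements, provided that these are unbiased and uncorrelated across contacts. No iteration schedule is involved.

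Our constants are large, and for networks of moderate size the table of Remark~\ref{rem:table} is smaller than the summary. Reducing the constants and the logarithmic factors would be needed for practical use. Two problems outside our model also remain open. One is the joint estimation of skew and offset directly from time stamps, which calls for a vector version of Theorem~\ref{thm:foster}. The other is the tracking of node variables that drift over time.

\begin{thebibliography}{99}
\bibitem{disync} C.~Liao and P.~Barooah, ``Accurate distributed time synchronization in mobile wireless sensor networks from noisy difference measurements,'' arXiv:1412.7888, 2014.
\bibitem{karp} R.~Karp, J.~Elson, D.~Estrin, and S.~Shenker, ``Optimal and global time synchronization in sensornets,'' CENS technical report, UCLA, 2003.
\bibitem{giridhar} A.~Giridhar and P.~R. Kumar, ``Distributed clock synchronization over wireless networks: Algorithms and analysis,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2006.
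\bibitem{scaling} P.~Barooah and J.~P. Hespanha, ``Error scaling laws for linear optimal estimation from relative measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{jat} C.~Liao and P.~Barooah, ``Estimation from relative measurements in mobile networks with Markovian switching topology: Clock skew and offset estimation for time synchronization,'' arXiv:1301.2218, 2013.
\bibitem{chen} G.~Chen, L.~Y. Wang, C.~Chen, and G.~Yin, ``Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises,'' arXiv:1510.07021, 2015.
\bibitem{stankovic} M.~S. Stankovi\'c, S.~S. Stankovi\'c, and K.~H. Johansson, ``Distributed time synchronization for networks with random delays and measurement noise,'' \emph{Automatica}, vol.~93, pp.~126--137, 2018.
\bibitem{kar} S.~Kar and J.~M.~F. Moura, ``Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs,'' arXiv:1011.1677, 2010.
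\bibitem{fk} O.~Feinerman and A.~Korman, ``Clock synchronization and distributed estimation in highly dynamic networks: An information theoretic approach,'' arXiv:1504.08247, 2015.
\bibitem{ci} S.~J. Julier and J.~K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conf.}, 1997.
\bibitem{leung} K.~Y.~K. Leung, T.~D. Barfoot, and H.~H.~T. Liu, ``Decentralized localization of sparsely-communicating robot networks: A centralized-equivalent approach,'' \emph{IEEE Trans. Robotics}, vol.~26, 2010.
\bibitem{ss} D.~A. Spielman and N.~Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{foster} R.~M. Foster, ``The average impedance of an electrical network,'' in \emph{Reissner Anniversary Volume: Contributions to Applied Mechanics}, 1949.
\bibitem{cmp} M.~B. Cohen, C.~Musco, and J.~Pachocki, ``Online row sampling,'' arXiv:1604.05448, 2016.
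\bibitem{book} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein, ``An online sparsification algorithm from the book,'' arXiv:2607.23098, 2026.
\bibitem{ihs} M.~Pilanci and M.~J. Wainwright, ``Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{svrg} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem{parker} D.~S. Parker \emph{et al.}, ``Detection of mutual inconsistency in distributed systems,'' \emph{IEEE Trans. Softw. Eng.}, vol.~SE-9, 1983.
\bibitem{lamport} L.~Lamport, ``Time, clocks, and the ordering of events in a distributed system,'' \emph{Commun. ACM}, vol.~21, 1978.
\bibitem{klein} D.~J. Klein and M.~Randi\'c, ``Resistance distance,'' \emph{J. Math. Chem.}, vol.~12, 1993.
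\bibitem{tropp} J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, 2011, arXiv:1101.3039.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
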